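# A Short Consistency Proof for Change Point Detection in Low Rank and Sparse Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bai, Safikhani and Michailidis detect breaks in a high dimensional vector autoregression whose transition matrices have a fixed low rank part and a changing sparse part. Their main theorem asserts that a block fused lasso, followed by screening, recovers the number and locations of the breaks. We give a short, self-contained proof with the same rate, based on splitting the transition matrices by columns. The statement needs a correction. The published proof uses two inequalities on the tuning parameters that do not follow from its assumptions, and we show that the conclusion can fail if either is dropped. The published tuning satisfies both when the target accuracy is not too fine. A simple recalibration satisfies both for every accuracy that the original assumptions allow.**

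***Index Terms*—Change points, vector autoregression, fused lasso, information criterion, consistency.**

## I. Introduction

In video, financial and neural recordings, a stable background often coexists with a few interactions that change abruptly. Bai, Safikhani and Michailidis [1] model such data by a vector autoregression (VAR) with low rank plus sparse transition matrices. They obtain candidate break points from a block fused lasso and prune them with an information criterion. Their main result, [1, Theorem 3], concerns the consistency of the points that remain.

This two-step design was developed for univariate autoregressions in [2] and for sparse VAR models in [3]. It builds on total variation methods [4] and on penalized selection of the number of breaks [5]. Other procedures are studied in [6] for sparse models and in [7] for a changing low rank part. The proofs in [1], [3] distinguish three kinds of segments, and the proof in [6] treats four configurations. In [1], the low rank and sparse estimates are analyzed jointly on misspecified segments, with auxiliary lemmas deferred to a supplement.

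We avoid this analysis by noting that the sparse components occupy few columns. On those columns the low rank part is negligible, and an ordinary least squares bound controls overfitting. On the other columns nothing changes, so *every* segmentation is correctly specified. The contributions are:

- A proof of the rate in [1, Theorem 3] that needs no restricted eigenvalue conditions, no subspace decompositions and no enumeration of misspecified segments. It uses no result from [1].
- Two counterexamples. The theorem is false as printed, so we do not prove it verbatim. We add two tuning conditions, T1 and T2, both of which the proof in [1] uses implicitly.
- A recalibrated tuning that satisfies T1 and T2 with no further restriction on the rate.

Several ingredients are borrowed. The two-window contradiction in Step 1 and the comparison with a nearly correct segmentation in Step 2 follow [1]–[5]. Lemma 1 uses the method of [8], and Lemma 2 is the usual lasso argument [9]. Separating the two components by an entrywise bound comes from [10], and replacing subspace decompositions by a singular value inequality comes from [11].

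Section II gives the model, Section III the procedure and its guarantees, and Section IV the counterexamples. Proofs are in the Appendices.

*Notation:* The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, while $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A prime denotes transposition. We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on $n$ or on the segmentation.

## II. Model Formulation

We observe $X_0,\dots,X_n\in\mathbb R^p$. There are $m_0\ge1$ change points, with $1=t_0<t_1<\dots<t_{m_0+1}=n+1$. For $t_{j-1}\le t<t_j$,

$$X_t=B_j'X_{t-1}+\epsilon_t,\qquad B_j=L^\star+S_j^\star. \tag{1}$$

The $\epsilon_t$ are i.i.d. $\mathcal N(0,\Sigma_\epsilon)$, and $X_0$ is centered Gaussian and independent of them. Let $r=\operatorname{rank}L^\star$, $d=\sum_j\|S_j^\star\|_0$ and $\Delta_n=\min_j(t_j-t_{j-1})$. All of these may depend on $n$. For a fixed $\alpha>0$, put $\Omega=\{L:\|L\|_\infty\le\alpha/p\}$.

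**H0** The eigenvalues of $\Sigma_\epsilon$ are bounded away from $0$ and $\infty$, and the covariance matrix of $(X_0',\dots,X_n')'$ has bounded spectral norm. Moreover, $\max_j(t_j-t_{j-1})\lesssim p^2$.

**H1** $\max_j\|S_j^\star\|_\infty\le M_S$ for a constant $M_S$.

**H2** $L^\star\in\Omega$ and $L^\star\ne0$.

*Remark 1:* H0 makes the standing conventions of [1] explicit. Its last part is the high dimensional regime of [1, Section II]. Its covariance bound expresses stability, which [1] does not quantify. The bound holds if $\operatorname{Cov}X_0$ is bounded, $\Delta_n\to\infty$ and $\|B_j^k\|_2\lesssim\varrho^k$ for a fixed $\varrho<1$, since products of consecutive transition matrices then decay geometrically.

In [1], H2 is phrased through the ratio $\|S_j^\star\|_\infty/\|L^\star\|_\infty$, which presupposes $L^\star\neq0$. The proofs there use $L^\star\in\Omega$; see [1, (13)–(15)]. We assume these two facts and leave the ratio free. The purely sparse case $r=0$, which is the subject of [3], is not treated here.

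Call a column *active* if it is nonzero in some $S_j^\star$. There are at most $d$ active columns. For a matrix $M$ with $p$ columns, let $M^a$ be $M$ with the inactive columns set to zero, and let $M^o=M-M^a$. Every $L\in\Omega$ satisfies

$$\|L\|_F\le\alpha,\qquad \|L^a\|_F^2\le\alpha^2d/p,\qquad \|L^a\|_*\le\alpha d/\sqrt p. \tag{2}$$

For an interval $I\subset[1,n]$, let $\mathbf X_I,\mathbf Y_I,\mathbf E_I$ have rows $X_{t-1}',X_t',\epsilon_t'$ for $t\in I$, and put $G_I=\mathbf X_I'\mathbf E_I$.

## III. The Detection Procedure and Its Consistency

### A. Step 1: Candidates From the Block Fused Lasso

Divide $[1,n]$ into consecutive blocks $\mathcal B_l$ of length $b_n$, the last possibly shorter. With $S^{(0)}=0$, minimize

$$\sum_l\Big[\tfrac1n\|\mathbf Y_{\mathcal B_l}-\mathbf X_{\mathcal B_l}(L+S^{(l)})\|_F^2+\lambda_2\|S^{(l)}-S^{(l-1)}\|_1+\lambda_3\|S^{(l)}\|_1\Big]+\lambda_1\|L\|_* \tag{3}$$

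over $L\in\Omega$ and $S^{(1)},S^{(2)},\dots$. The candidate set $\widehat{\mathcal A}_n$ consists of the first points of the blocks $l\ge2$ with $\widehat S^{(l)}\ne\widehat S^{(l-1)}$. The next assumption is that of [1].

**H3** $\min_j\|S_{j+1}^\star-S_j^\star\|_2\ge v$ for a constant $v>0$. For some $\gamma_n\to0$, the radius $h=n\gamma_n$ satisfies
$$\Delta_n/h\to\infty,\qquad \limsup b_n/h<1/12,\qquad (d\log p+rp)/h\to0.$$

We allow any $\lambda_1\ge0$. As in [1], we take $\lambda_3=\lambda b_n/n$, where $\lambda=C_3\sqrt{(\log p)/h}$ and $C_3$ is a large constant. The first added condition limits the fusion penalty.

**T1** $0\le\lambda_2/\gamma_n\le\lambda/8+o\big((dp)^{-1/2}\big)$.

*Theorem 1:* Under H0–H3 and T1, with probability tending to one, each of $t_1,\dots,t_{m_0}$ is within $h$ of a point of $\widehat{\mathcal A}_n$.

### B. Step 2: Screening the Candidates

A partition $\mathbf s$, given by $1=s_0<s_1<\dots<s_{m+1}=n+1$, has segments $I_i=[s_{i-1},s_i)$ of lengths $\ell_i$. We abbreviate the subscript $I_i$ to $i$ and write $\bar\ell=\max(\ell,h)$. Call $\mathbf s$ *accurate* if $m=m_0$ and $\max_j|s_j-t_j|\le h$.

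Given positive weights $w_i$ with sum one, let $(\widehat L,\widehat\theta_1,\dots,\widehat\theta_{m+1})$ minimize

$$\sum_iw_i\Big[\ell_i^{-1}\|\mathbf Y_i-\mathbf X_i(L+\theta_i)\|_F^2+\eta_i\|\theta_i\|_1+\mu_i\|L\|_*\Big] \tag{4}$$

subject to $L\in\Omega$. The final estimate $\widetilde t_1<\dots<\widetilde t_{\widetilde m}$ is any subset of $\widehat{\mathcal A}_n$ that minimizes

$$\mathrm{IC}(\mathbf s)=\sum_i\Big[\|\mathbf Y_i-\mathbf X_i(\widehat L+\widehat\theta_i)\|_F^2+\eta_i\|\widehat\theta_i\|_1+\mu_i\|\widehat L\|_*\Big]+m\omega_n. \tag{5}$$

With equal weights this is [1, (7)–(10)], under two conventions. We keep the constraint $L\in\Omega$, which appears in [1, (4), (12)] but is not displayed in [1, (7)]. We also place the nuclear penalty inside the sum, because [1] assigns its coefficient segment by segment.

The *published tuning* has equal weights, $\lambda_2=2C_2\sqrt{(\log n+2\log p)/n}$, and the following penalties, where $C_2$ and $c$ are large constants.

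| Segment | $\eta_i$ | $\mu_i$ |
|---|---|---|
| (a) $\ell_i\le h$ | $c\sqrt{h\log p}$ | $c\sqrt{hp}$ |
| (b) ends within $h$ of some $t_j$ and $t_{j+1}$ | $2c\sqrt{(\log p)/\ell_i}+2M_Sdh/\ell_i$ | $2c\sqrt{p/h}$ |
| (c) otherwise | $2c\sqrt{(\log p)/\ell_i}+2M_Sd$ | $2c\sqrt{p/h}$ |

Let $R_n=m_0h(d^2+r^2)$ and $\bar\mu=\sum_iw_i\mu_i$. Below, H4 is as in [1], H5 is weaker than the table, and T2 is the second added condition.

**H4** $R_n/\omega_n\to0$ and $\Delta_n/(m_0\omega_n)\to\infty$.

**H5** For a large constant $c$, all segments satisfy $\ell_i\eta_i\ge c\sqrt{\bar\ell_i\log p}$, $\eta_i\ge c/p$ and $\ell_i\mu_i\ge c\sqrt{\bar\ell_ip}$. In accurate partitions, $\ell_i\eta_i^2\lesssim h$ and $\mu_i\lesssim1$.

**T2** In accurate partitions, $nr\bar\mu^2\lesssim R_n$.

*Theorem 2:* Under H0–H5, T1 and T2, there is a constant $B$ such that

$$\mathbb P\Big(\widetilde m=m_0\ \text{ and }\ \max_{1\le j\le m_0}|\widetilde t_j-t_j|\le Bm_0n\gamma_n(d^2+r^2)\Big)\to1. \tag{6}$$

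*Corollary 1:* Under H0–H4, conclusion (6) holds in both of the following cases.

1. The published tuning is used, and $n\gamma_n^2/(dp\log p)\to\infty$.
2. The sequence $\gamma_n$ is not further restricted, and the published tuning is changed in three places: $\lambda_2=\gamma_n\lambda/8$, $w_i=\ell_i/n$, and $\mu_i=2c\sqrt{p/\ell_i}$ in row (b).

*Remark 2:* The second inequality of [1, (18)] absorbs the fusion term on a window known only to have length at least $h/2$. This takes $\lambda_2/\gamma_n\le\lambda/8$, which implies T1. Likewise, [1, (24)] bounds $\ell_ir\mu_i^2$ by a multiple of $h(d^2+r^2)$. Summing this over the segments gives T2.

## IV. Necessity of the Tuning Conditions

*Proposition 1:* There are models satisfying H0–H4, with $m_0=1$, for which the published $\lambda_2$ gives $\mathbb P(\widehat{\mathcal A}_n=\emptyset)\to1$. The same processes admit a decomposition (1) that satisfies H1–H4 exactly as printed in [1].

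This refutes the printed theorem however Step 2 is interpreted, and shows that T1 cannot be dropped. The next result shows that T2 cannot be dropped.

*Proposition 2:* There are models satisfying H0–H4, with $d=3$, $r=1$ and $n\gamma_n^2=p/\log^6p$, for which the published weights and table make the probability in (6) tend to zero, whatever the candidate set.

Thus, for bounded $d$, the restriction in case 1 of Corollary 1 is sharp up to logarithmic factors.

## V. Conclusion

Splitting by columns reduces the consistency theorem to two simple problems: a regression with few responses that carries all the breaks, and a low rank regression with no breaks. The argument also shows what the tuning must achieve. The fusion penalty must not hide short segments, and the error in the common low rank estimate must remain small when summed over the whole sample.

## Appendix A: Proofs of the Main Results

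Assumptions H0–H4 imply

$$p=o(h),\qquad m_0^2d^2h=o(\Delta_n),\qquad m_0^2d^2=o(p),\qquad n\lesssim m_0p^2=o(p^3). \tag{7}$$

Indeed, $r\ge1$ gives the first relation and H4 the second. The others follow because all segment lengths are $O(p^2)$. The proof of Theorem 1 below uses (7), so **H4 is also a standing assumption for Theorem 1**. Throughout, $n$ is large.

We use two classical inequalities. If $g_k$ are independent standard normal variables and $a_k\ge0$, then [12, Lemma 1]
$$\mathbb P\Big(\Big|\sum_ka_k(g_k^2-1)\Big|>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big)\le2e^{-x}.$$
Ordered singular values satisfy $\|A+V\|_*\ge\sum_k|\sigma_k(A)-\sigma_k(V)|$; see [11, Lemma 1]. If $\operatorname{rank}A\le r$, this gives

$$\|A+V\|_*\ge\|A\|_*+\|V\|_*-2\sqrt r\|V\|_F. \tag{8}$$

*Lemma 1:* Let $\xi_t=(X_{t-1}',X_t',\epsilon_t')'$ and $M_I=\sum_{t\in I}(\xi_t\xi_t'-\mathbb E\xi_t\xi_t')$, so that $G_I$ is a submatrix of $M_I$. There are constants $K,\kappa>0$, depending only on H0, such that with probability tending to one every interval $I$, of length $\ell$, satisfies
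$$\|M_I\|_2\le K\sqrt{\bar\ell p},\qquad \|M_I\|_\infty\le K\sqrt{\bar\ell\log p},$$
$$\|\mathbf X_I\|_2^2,\ \|\mathbf Y_I\|_2^2,\ \|\mathbf E_I\|_2^2\le K\bar\ell,\qquad \mathbf X_I'\mathbf X_I\succeq\kappa\ell I_p\ \text{ if }\ell\ge h/2.$$

*Proof:* Fix $z$ with $\|z\|_2\le2$. By H0, the Gaussian vector $(z'\xi_t)_{t\in I}$ has covariance of bounded spectral norm. Diagonalizing it gives $\mathbb P(|z'M_Iz|>C\sqrt{\bar\ell x})\le2e^{-x}$ for $x\le h$. There are at most $p^6$ intervals.

For the first bound, take $x=7p$ and a union bound over a $1/4$-net of the unit sphere with at most $9^{3p}$ points. The norm $\|M_I\|_2$ is at most twice the maximum over this net. For the second, take $x=9\log p$ and the $O(p^2)$ vectors $e_k\pm e_l$, and polarize.

The remaining bounds follow from $\|M_I\|_2=o(\bar\ell)$, $\|\mathbb E\xi_t\xi_t'\|_2\lesssim1$ and $\mathbb E\mathbf X_I'\mathbf X_I\succeq(\ell-1)\Sigma_\epsilon$. ■

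The rest of this Appendix is deterministic on the event of Lemma 1.

*Lemma 2:* Let $I$ have length $\ell\ge h/2$, and let $\eta\ge4\|G_I\|_\infty/\ell$ and $\nu\ge0$. Let $S$ be one of the $S_j^\star$, and $Z=\mathbf X_IS+\mathbf E_I^a+\zeta$. If $\delta=\delta^a$ satisfies

$$\|Z-\mathbf X_I(S+\delta)\|_F^2+\ell\eta\|S+\delta\|_1\le\|Z-\mathbf X_IS\|_F^2+\ell\eta\|S\|_1+\ell(\eta/2+\nu)\|\delta\|_1, \tag{9}$$

then $\|\delta\|_F^2\lesssim\|\zeta\|_F^2/\ell+d\eta^2+dp\nu^2$.

*Proof:* Expand the squares and use
$$2\langle G_I,\delta\rangle\le\tfrac12\ell\eta\|\delta\|_1,\quad \|S\|_1-\|S+\delta\|_1\le2\sqrt d\|\delta\|_F-\|\delta\|_1,\quad \|\delta\|_1\le\sqrt{dp}\|\delta\|_F.$$
This yields $\|\mathbf X_I\delta\|_F^2\le2\|\zeta\|_F\|\mathbf X_I\delta\|_F+\ell(2\eta\sqrt d+\nu\sqrt{dp})\|\delta\|_F$. Now apply $\|\mathbf X_I\delta\|_F^2\ge\kappa\ell\|\delta\|_F^2$. ■

*Proof of Theorem 1:* Suppose no candidate lies within $h$ of $t_j$. The fitted sparse component then has a single value $\widehat S$ on all blocks inside $[t_j-h,t_j+h]$. Since $b_n\le h/12$, the window $[t_j-h,t_j)$ contains a union $I$ of consecutive blocks with length $\ell\ge h/2$.

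Replace $\widehat S^a$ by $S_j^\star$ on these blocks, and put $\delta=\widehat S^a-S_j^\star$. In $n$ times the objective (3), the fusion penalty increases by at most $2n\lambda_2\|\delta\|_1\le4\ell(\lambda_2/\gamma_n)\|\delta\|_1$. By optimality and T1, (9) holds with $\eta=\lambda$, $\nu=o((dp)^{-1/2})$ and $\zeta=\mathbf X_I(L^\star-\widehat L)^a$. For $C_3\ge8K$, Lemma 2 and (2) give
$$\|\widehat S^a-S_j^\star\|_F^2\lesssim d/p+d(\log p)/h+o(1)\to0.$$
The window to the right of $t_j$ gives $\|\widehat S^a-S_{j+1}^\star\|_F\to0$ in the same way. These bounds are uniform in $j$ and contradict H3. ■

For a partition $\mathbf s$, define the excess residual sum of squares on the active columns,
$$\mathcal R^a=\sum_i\Big[\big\|\big(\mathbf Y_i-\mathbf X_i(\widehat L+\widehat\theta_i)\big)^a\big\|_F^2-\|\mathbf E_i^a\|_F^2\Big],$$
and define $\mathcal R^o$ likewise. A *cell* is a nonempty set $J=I_i\cap[t_{j-1},t_j)$. There are at most $m+m_0+1$ cells. Put $U_J=(\widehat L+\widehat\theta_i-B_j)^a$ and $Q=\sum_J\|\mathbf X_JU_J\|_F^2$.

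*Lemma 3 (active columns):* Every partition satisfies $\mathcal R^a\ge Q/2-C(m+m_0)dh$. Accurate partitions satisfy $\mathcal R^a\lesssim m_0dh$.

*Proof:* Let $\Pi_J$ project onto the column space of $\mathbf X_J$. The quantity $\|\Pi_J\mathbf E_J\|_2^2$ is at most $Kh$ if $|J|\le h$, and at most $\|G_J\|_2^2/(\kappa|J|)\lesssim p$ otherwise. Hence $\|\Pi_J\mathbf E_J^a\|_F^2\lesssim dh$. Since $\mathcal R^a=Q-2\sum_J\langle\Pi_J\mathbf E_J^a,\mathbf X_JU_J\rangle$, we obtain
$$|\mathcal R^a-Q|\le Q/2+C(m+m_0)dh.$$

Now let $\mathbf s$ be accurate. By optimality of $\widehat\theta_i$, (9) holds on $I_i$ with $Z=(\mathbf Y_i-\mathbf X_i\widehat L)^a$, $S=S_i^\star$, $\delta=\widehat\theta_i^a-S_i^\star$, $\eta=\eta_i$ and $\nu=0$. Here $\zeta$ is $\mathbf X_i(L^\star-\widehat L)^a$ plus at most two end pieces $\mathbf X_J(S_{i\pm1}^\star-S_i^\star)$ with $|J|\le h$. Thus $\|\zeta\|_F^2\lesssim\ell_id/p+dh\lesssim dh$.

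Lemma 2 and H5 give $\ell_i\|\delta\|_F^2\lesssim dh$. Each segment therefore contributes $\|\mathbf X_i\delta-\zeta\|_F^2\lesssim dh$ to $Q$. ■

*Lemma 4 (inactive columns):* Every partition satisfies $\mathcal R^o\ge-C(m+m_0)dh$. Under T2, accurate partitions satisfy $\mathcal R^o\lesssim R_n$.

*Proof:* Put $V=(\widehat L-L^\star)^o$ and $\Phi_i=\widehat\theta_i^o$. On every segment $\mathbf Y_i^o=\mathbf X_iL^{\star o}+\mathbf E_i^o$, so
$$\mathcal R^o=\sum_iq_i-2\langle G_{[1,n]},V\rangle,\qquad q_i=\|\mathbf X_i(V+\Phi_i)\|_F^2-2\langle G_i,\Phi_i\rangle.$$
We make two comparisons in (4).

First, replacing $\Phi_i$ by zero shows that $q_i+\ell_i\eta_i\|\Phi_i\|_1\le\|\mathbf X_iV\|_F^2$. For $c\ge4K$ we also have $q_i\ge-\ell_i\eta_i\|\Phi_i\|_1/2$. Therefore

$$\ell_i\eta_i\|\Phi_i\|_1\le2K\bar\ell_i\|V\|_F^2,\qquad |q_i|\le K\bar\ell_i\|V\|_F^2. \tag{10}$$

Note that $\|V+\Phi_i\|_F^2\ge\|V\|_F^2-(4\alpha/p)\|\Phi_i\|_1$. So, if $\ell_i\ge h$,

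$$q_i\ge\kappa\ell_i\|V\|_F^2-\big(4\kappa\alpha\ell_i/p+2\|G_i\|_\infty\big)\|\Phi_i\|_1\ge\tfrac\kappa2\ell_i\|V\|_F^2. \tag{11}$$

The last step holds for large $c$ by (10), since H5 bounds the bracket by $(4\kappa\alpha+2K)\ell_i\eta_i/c$.

Second, replace all $\Phi_i$ by zero and $\widehat L$ by $\widehat L^a+L^{\star o}\in\Omega$. By (2), (8) and $\|\widehat L\|_*\ge\|L^{\star o}+V\|_*$, the nuclear norm increases by at most $\alpha d/\sqrt p+2\sqrt r\|V\|_F-\|V\|_*$. Also, $2\langle G_i,V\rangle/\ell_i\le\mu_i\|V\|_*/2$. Optimality gives

$$\sum_iw_i\big(q_i/\ell_i+\eta_i\|\Phi_i\|_1\big)+\tfrac12\bar\mu\|V\|_*\le\bar\mu\big(2\sqrt r\|V\|_F+\alpha d/\sqrt p\big). \tag{12}$$

The summands are nonnegative, so $\|V\|_*\le4\sqrt r\|V\|_F+2\alpha d/\sqrt p$. As $rp+d\sqrt n\lesssim m_0dh$, it follows that

$$2|\langle G_{[1,n]},V\rangle|\le2K\sqrt{np}\,\|V\|_*\le\tfrac\kappa2n\|V\|_F^2+Cm_0dh. \tag{13}$$

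By (10), (11) and $\|V\|_F\le2\alpha$, every segment has $q_i\ge\frac\kappa2\ell_i\|V\|_F^2-Ch$. Summing and using (13) proves the lower bound.

If all $\ell_i\ge h$, as in an accurate partition, then (11) and (12) give

$$\|V\|_F^2\lesssim r\bar\mu^2+d^2/p. \tag{14}$$

For accurate partitions, (10), (13), (14), (7) and T2 now yield $\mathcal R^o\lesssim n\|V\|_F^2+m_0dh\lesssim R_n$. ■

*Proof of Theorem 2:* By Theorem 1, $\widehat{\mathcal A}_n$ contains an accurate partition. Its norm penalties in (5) total $O(m_0p)$. Indeed, $\|\widehat L\|_*\le\alpha\sqrt p$, and comparison with $\theta_i=0$ gives

$$\eta_i\|\widehat\theta_i\|_1\le\ell_i^{-1}\|\mathbf Y_i-\mathbf X_i\widehat L\|_F^2\lesssim p. \tag{15}$$

The selected partition has no larger criterion, and its penalties are nonnegative. By Lemmas 3 and 4, it satisfies

$$\tfrac12Q+(\widetilde m-m_0)(\omega_n-Cdh)\le C'R_n. \tag{16}$$

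Let $\rho\in[h,\Delta_n]$ be an integer, and suppose no selected point lies in $(t_j-\rho,t_j+\rho)$. The two cells meeting at $t_j$ then have length at least $\rho$, and their errors $U_J$ differ by $S_{j+1}^\star-S_j^\star$. Hence

$$Q\ge\kappa\rho v^2/2. \tag{17}$$

Since $dh\le R_n=o(\omega_n)$, (16) forces $\widetilde m\le m_0$. It also gives $Q\lesssim m_0\omega_n=o(\Delta_n)$. By (17) with $\rho=\lfloor\Delta_n/2\rfloor$, each of the $m_0$ disjoint intervals $(t_j-\rho,t_j+\rho)$ contains a selected point. So $\widetilde m=m_0$, and $\widetilde t_j$ is the only selected point in the $j$-th interval.

Now (16) reads $Q\le2C'R_n$. Taking $\rho=\lceil BR_n\rceil$ in (17), with $B>\max\{1,4C'/(\kappa v^2)\}$, gives $|\widetilde t_j-t_j|\le BR_n$ for all $j$. ■

*Proof of Corollary 1:* Accurate partitions have only segments of type (b). Such segments satisfy $d^2h\le\ell_i\lesssim p^2$ by (7), so $\eta_i\ge c/p$ and $\ell_i\eta_i^2\lesssim\log p+d^2h^2/\ell_i\lesssim h$. The other parts of H5 are immediate in both cases.

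In case 1, $dp(\lambda_2/\gamma_n)^2\lesssim dp\log p/(n\gamma_n^2)\to0$, which gives T1. Also $np\le h^2$, so $nr\bar\mu^2=4c^2nrp/h\lesssim rh$, which gives T2. In case 2, T1 is clear. The Cauchy–Schwarz inequality gives $nr\bar\mu^2\le4c^2(m_0+1)rp\lesssim R_n$. ■

## Appendix B: Proofs of the Counterexamples

*Proof of Proposition 1:* Take $n=p^2$, $X_0=0$, $\Sigma_\epsilon=I_p$, $B_1=0$, $B_2=e_1e_1'/2$ and $t_1=n+1-\Delta_n$, where
$$h=p\log^{0.1}p,\qquad \omega_n=p\log^{0.2}p,\qquad \Delta_n=\lceil p\log^{0.3}p\rceil.$$
Use any block size allowed by H3. Let $L^\star=\beta e_1e_1'$ and $S_j^\star=B_j-L^\star$. With $\beta=\alpha/p$, H0–H4 hold. With $\beta=1/4$, the printed assumptions of [1] hold with information ratio one. Lemma 1 concerns only the process, so it applies in both cases.

Fix $L=\widehat L$ and view (3) as a function of the increments $S^{(l)}-S^{(l-1)}$. At zero, the gradient of the loss in the $l$-th increment is $-\frac2n\mathbf X_I'(\mathbf Y_I-\mathbf X_I\widehat L)$, where $I$ runs from block $l$ to time $n$.

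The matrices $\mathbb EX_tX_t'$ are diagonal and bounded, and the columns of $\widehat L$ have $\ell_1$ norm at most $\alpha$. Lemma 1 therefore gives
$$\|\mathbf X_I'\mathbf Y_I\|_\infty+\|\mathbf X_I'\mathbf X_I\widehat L\|_\infty\lesssim\Delta_n+n/p+\sqrt{n\log p}\lesssim p\sqrt{\log p},$$
with a constant independent of $C_2$. But $n\lambda_2=4C_2p\sqrt{\log p}$. For large $C_2$, every gradient entry is smaller than $\lambda_2$ in absolute value. By convexity, all fitted increments vanish. ■

*Proof of Proposition 2:* Take $n=p^2$, $m_0=2$, $t_1=\Delta+1$ and $t_2=2\Delta+1$, where
$$h=p^{3/2}/\log^3p,\qquad \omega_n=p^{3/2}/\log^2p,\qquad \Delta=\lceil p^{3/2}/\log p\rceil.$$
Let $u=(0,1,\dots,1)'/\sqrt{p-1}$, $\beta=\min(\alpha,1)/2$, $L^\star=\beta uu'$ and $S_j^\star=(-1)^je_1e_1'/2$. With $\Sigma_\epsilon=I_p-B_1^2$ and $X_0\sim\mathcal N(0,I_p)$, every $X_t$ has covariance $I_p$, and H0–H4 hold.

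We show that, with probability tending to one, $\mathrm{IC}(s_2)<\mathrm{IC}(s_1,s_2)$ for all pairs with $\max_j|s_j-t_j|\le\omega_n$. This suffices because $R_n=o(\omega_n)$. Below, $\widetilde O$ hides powers of $\log p$. In both partitions, $\ell_i\ge\Delta/2$, $\ell_i\eta_i\gtrsim h$ and $\mu_i=\mu=2c\sqrt{p/h}=\widetilde O(p^{-1/4})$.

*(i) Reduction to $V$.* By (12) and (14), $\|V\|_F$ and $\|V\|_*$ are $\widetilde O(p^{-1/4})$. By Lemma 1, the eigenvalues of $\mathbf X_i'\mathbf X_i/\ell_i$ are $1+\widetilde O(p^{-1/4})$. Use this in $q_i\le\|\mathbf X_iV\|_F^2$, and in place of $\kappa$ in the first inequality of (11). The term subtracted there is $\widetilde O(p/h)\ell_i\|V\|_F^2$ by (10). Hence

$$q_i/\ell_i=\|V\|_F^2+\widetilde O(p^{-3/4}),\qquad \mathcal R^o=n\|V\|_F^2+\widetilde O(p^{5/4}). \tag{18}$$

*(ii) Approximation of $V$.* Put $H=\sum_iw_iG_i^o/\ell_i$, $P=I_p-uu'$, $x=PHu$ and $y=PH'u$. Then $\|H\|_2\le\mu/2$. Define
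$$W=H-PHP-\tfrac\mu2uu'=(u'Hu-\tfrac\mu2)uu'+xu'+uy'.$$
Adjoining $u$ to the coordinate vectors in the proof of Lemma 1 shows that $u'Hu$, $\|x\|_\infty$ and $\|y\|_\infty$ are $\widetilde O(p^{-3/4})$. So $\|W\|_\infty=o(1/p)$. Since $W=W^o$, we have $\widehat L^a+L^\star+W\in\Omega$.

Compare with this matrix in (4), setting all $\Phi_i=0$. By (2) and (18),
$$f(V)\le f(W)+\widetilde O(p^{-3/4}),\qquad f(U):=\|U\|_F^2-2\langle H,U\rangle+\mu\|L^\star+U\|_*.$$
The matrix $N=uu'+2PHP/\mu$ has spectral norm one. The inequality $\|L^\star+U\|_*\ge\langle N,L^\star+U\rangle$ thus gives
$$f(U)\ge\mu\beta-\|W\|_F^2+\|U-W\|_F^2.$$

At $U=W$ this is an equality up to $\widetilde O(p^{-3/4})$. To see this, let $\tau=\langle N,L^\star+W\rangle=\beta+o(1)$. Then $L^\star+W=\tau(u+x/\tau)(u+y/\tau)'-xy'/\tau$, whose nuclear norm is at most $\tau+(\|x\|_2^2+\|y\|_2^2)/\tau$. It follows that $\|V-W\|_F^2=\widetilde O(p^{-3/4})$, and (18) becomes

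$$\mathcal R^o=n\mu^2/4+n(\|x\|_2^2+\|y\|_2^2)+\widetilde O(p^{11/8}). \tag{19}$$

*(iii) Gain from deleting $s_1$.* Let $G=G_{[1,t_2)}^o$. Up to $o(\sqrt{p/\Delta})$ in spectral norm, $H$ equals $G/(3\Delta)$ for $(s_1,s_2)$ and $G/(4\Delta)$ for $(s_2)$.

The process $u'X_t$ is independent of the noise components orthogonal to $e_1$ and $u$. Thus $\|PG'u\|_2^2$ is $\|\mathbf X_{[1,t_2)}u\|_2^2$ times a $\chi^2_{p-2}$ variable, and it exceeds $p\Delta$ with probability tending to one. By (19), deleting $s_1$ lowers $\mathcal R^o$ by at least
$$\big(\tfrac19-\tfrac1{16}-o(1)\big)\,np/\Delta\gtrsim p^{3/2}\log p.$$

*(iv) Cost of deleting $s_1$.* The norm penalties are $O(p)$, as in (15). In the active column, both residual sums on $[1,s_2)$ are $O(\Delta)$, by comparison with $\theta_i^a=0$.

On the last segment, the two fits of the active column are lasso fits with the same design and penalty. Their responses have norm $O(p)$ and differ by $O(\sqrt p)$, by (2). A lasso residual is the projection of the response onto a closed convex set that contains zero and depends only on the design and penalty [13, Lemma 3]. So the two residual sums differ by $O(p^{3/2})$.

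The total cost is $O(p^{3/2})$, which is smaller than the gain in (iii). ■
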